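# The Optimal Lipschitz Constant for Skorokhod Problems over Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Skorokhod map confines a free trajectory to a convex set $\mathcal K$, and its Lipschitz constant $c_{\mathcal K}$ enters the error bounds for projected Langevin algorithms. For a polyhedron whose normals have rank $r$, Zheng and Lamperski proved $c_{\mathcal K}\le 1+6\alpha^{-r/2}$, where $\alpha\le 1/2$ measures the angles among the normals. In this paper, we ask for the true value of $c_{\mathcal K}$. We characterize it exactly and show that it is finite only for polyhedra. If there are $m$ facet directions and $\Delta$ is the smallest volume spanned by a basis of unit normals, then
$$\sqrt{2/\pi}\;m/\sqrt r\;\le\; c_{\mathcal K}-1\;\le\;\sqrt{\mathrm e r}/\Delta .$$
The sharp forms of these bounds are attained by root systems and by equiangular normals, respectively. In $\mathbb R^n$, the constant is $n+1$ for the regular simplex and $n^{(1/2+o(1))n}$ for the $\ell_1$ ball, and it can be exponential for a slightly distorted cube. It is attained almost surely by a projected Langevin algorithm with L-mixing data.

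## 1 Introduction

A projected algorithm can be described in two stages. Gradient and noise increments are summed into a free trajectory, and the Skorokhod map then pushes that trajectory into the constraint set. Discretization errors and data fluctuations perturb the free trajectory, so it matters how much the second stage can amplify them.

Zheng and Lamperski [20, Theorem 9] bound the amplification over a polyhedron by
$$c_{\mathcal K}\le 1+6\,\alpha^{-r/2}.\tag{1}$$
This estimate is what lets them improve on the Langevin analyses of [4, 11]. It is exponential in the rank for every polyhedron, and it does not involve the number of facets. They also leave open whether any other sets admit such a bound. We ask what the best constant is, and which features of the constraint set make it large.

**Related Work.** For general convex sets, Tanaka [18] gave a square-root estimate that involves the total variation of the reflection terms. Lipschitz continuity over polyhedra is due to Dupuis and Ishii [5] and, under the name of play and stop operators, to the hysteresis literature [7, 8]. It is classical that the property fails for the disc.

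The closest works are [6, 8, 9]. Dupuis and Ramanan [6] recast the condition of [5] through convex duality and projections. Krejčí and Vladimirov [9] derive an explicit upper bound from a stability property of an associated system of projections. The notes [8] give a recursive upper bound in terms of the worst angle among the normals. Our upper bound uses the invariant sets and Lyapunov functions of [5, 8, 9, 20]. Optimal constants are known for an interval [10] and for certain domains with reflection along coordinate directions [17]. For subgradient flows, finitely many linear pieces give bounded sensitivity [16], and an example shows that infinitely many need not [15].

Orbits of projections onto finitely many affine subspaces are bounded [1, 13], with recent extensions in [3]. Determinants were used by Meany [12] to control a single sweep of such projections. Winter [19] showed that inscribed zonotopes with equal edges come from reflection groups, and we reuse this idea in our equality case.

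**Contributions.** We express $c_{\mathcal K}$ as one plus the radius of a convex set determined by the normals of $\mathcal K$. The main new observation is that the zonotope of the normals is a Minkowski summand of this set. Every facet therefore contributes to the constant, whatever the angles are. We know of no earlier lower bound of this kind. It shows that no non-polyhedral convex set has a Lipschitz Skorokhod map, which answers the question in [20, Section 5] for convex sets.

We also obtain the best possible upper bound in terms of rank and determinant, find the optimal power of $\alpha$ in (1), and compute the constant for standard constraint sets. Finally, we show that the constant governs the long-run pathwise deviation of an actual Langevin algorithm from its averaged version.

## 2 Problem Setup

### 2.1 Notation and terminology

The Euclidean norm and its operator norm are written $\|\cdot\|$, and $e_1,e_2,\dots$ are the standard basis vectors. Random variables appear in bold. Throughout, $\mathcal K\subsetneq\mathbb R^n$ is closed and convex with non-empty interior. Its projection is $\Pi_{\mathcal K}$ and its normal cone at $x$ is $N_{\mathcal K}(x)$.

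### 2.2 Skorokhod problems

Let $y$ be right-continuous with left limits, with $y_0\in\mathcal K$. We write $x=\mathcal S(y)$ if
$$x_t=y_t+\phi_t\in\mathcal K,\qquad \phi_t=-\int_{(0,t]}v_s\,d\mu(s),$$
where $\mu$ is a locally finite non-negative measure, $v_s\in N_{\mathcal K}(x_s)$, and $\|v_s\|\le1$. When $y$ is constant between integer times, this is the recursion $x_{k+1}=\Pi_{\mathcal K}(x_k+y_{k+1}-y_k)$.

Let $c_{\mathcal K}\in[1,\infty]$ be the least constant such that all solutions $x=\mathcal S(y)$ and $x'=\mathcal S(y')$ satisfy, for all $t$,
$$\sup_{s\le t}\|x_s-x_s'\|\le c_{\mathcal K}\sup_{s\le t}\|y_s-y'_s\|.$$

### 2.3 Constrained Langevin algorithm

As in [20], the algorithm and its mean process start from the same point of $\mathcal K$ and follow
$$\begin{aligned}
\mathbf x^A_{k+1}&=\Pi_{\mathcal K}\big(\mathbf x^A_k-\eta\nabla_xf(\mathbf x^A_k,\mathbf z_k)+\sqrt{2\eta/\beta}\,\hat{\mathbf w}_k\big),\\
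\mathbf x^M_{k+1}&=\Pi_{\mathcal K}\big(\mathbf x^M_k-\eta\nabla\bar f(\mathbf x^M_k)+\sqrt{2\eta/\beta}\,\hat{\mathbf w}_k\big).
\end{aligned}$$
Here $\mathbf z_k$ is a stationary data stream, $\bar f(x)=\mathbb E[f(x,\mathbf z_k)]$, and the $\hat{\mathbf w}_k$ are IID standard Gaussian vectors independent of the data.

### 2.4 Geometric quantities

A boundary point $p$ is *smooth* if $N_{\mathcal K}(p)$ is a ray. Let $\mathcal A$ be the set of outward unit normals at smooth points, keeping only one of $a$ and $-a$ when both occur. For a polyhedron, these are the facet normals.

The set $\mathcal K$ is the intersection of its supporting half-spaces at smooth points [14, Theorem 18.8]. So $\mathcal A$ is finite exactly when $\mathcal K$ is a polyhedron. Every finite set of pairwise non-parallel unit vectors arises as $\mathcal A$, from the polyhedron $\{x: a^\top x\le1\text{ for all }a\in\mathcal A\}$.

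For a unit vector $a$, set $P_a=I-aa^\top$ and
$$T_{a,b}\,u=P_au+ba .$$
This is the projection onto the hyperplane $a^\top u=b$. Let $\mathcal R$ be the set of points reached from $0$ by finitely many maps $T_{a,b}$ with $a\in\mathcal A$ and $|b|\le1$. Define
$$\mathcal B=\mathcal B(\mathcal A)=\overline{\operatorname{conv}}\,\mathcal R,\qquad \Lambda=\Lambda(\mathcal A)=\sup_{u\in\mathcal R}\|u\|=\sup_{u\in\mathcal B}\|u\|.$$
Thus $\mathcal B$ is the smallest closed convex set that contains $0$ and is invariant under these maps. It is symmetric, it grows with $\mathcal A$, and it does not depend on the signs of the normals.

For finite $\mathcal A$, let $A$ be the $m\times n$ matrix with rows $a^\top$, and let $r=\operatorname{rank}A$. For a collection $\mathcal I$ of rows, $A_{\mathcal I}$ is the corresponding submatrix and $P_{\mathcal I}$ is the orthogonal projection onto its null space, with $P_\emptyset=I$. Set
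$$\zeta=\max_{\|w\|=1}\|Aw\|_1,\qquad \Delta=\min_{\mathcal I\text{ a row basis}}\sqrt{\det A_{\mathcal I}A_{\mathcal I}^\top},\qquad \alpha=\frac12\min_{P_{\mathcal I}a\ne0}\|P_{\mathcal I}a\|^2 .$$
The number $\zeta$ is the radius of the zonotope $\mathcal Z=\sum_{a\in\mathcal A}[-a,a]$, and $\alpha$ is the parameter in (1).

We call $\pm\mathcal A$ a *root system* if it is invariant under every reflection $I-2aa^\top$ with $a\in\mathcal A$. No integrality condition is imposed.

## 3 Main results

### 3.1 The optimal constant

For $r\ge2$, the function
$$\psi_r(s)=s\Big(\frac{r-s}{r-1}\Big)^{r-1}$$
increases from $0$ to $1$ on $[0,1]$, and $\psi_r(s)\le \mathrm e s$. Let $\sigma\in(0,1]$ solve $\psi_r(\sigma)=\Delta^2$. For $r=1$, put $\sigma=1$.

**Theorem 1.** *For every $\mathcal K$,*
$$c_{\mathcal K}=1+\Lambda(\mathcal A),$$
*and this is finite if and only if $\mathcal K$ is a polyhedron. For a polyhedron,*
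$$\sqrt{\frac2\pi}\,\frac m{\sqrt r}\;\le\;\zeta\;\le\; c_{\mathcal K}-1\;\le\;\sqrt{\frac r\sigma}\;\le\;\frac{\sqrt{\mathrm e r}}{\Delta}.\tag{2}$$
*The equality $c_{\mathcal K}-1=\zeta$ holds if and only if $\pm\mathcal A$ is a root system. For every $r\ge2$ and $\Delta\in(0,1]$, some polyhedron has $c_{\mathcal K}-1=\sqrt{r/\sigma}$.*

In particular, the constant does not depend on where the facets are or on which of them meet.

The worst case also occurs for random inputs. Consider
$$f(x,z)=z^\top x,\qquad \mathbf z_k=\boldsymbol\xi_k-\boldsymbol\xi_{k+1},\tag{3}$$
where the $\boldsymbol\xi_k$ are IID and uniform on the unit ball. This stream is a bounded function of two consecutive IID variables, so it is L-mixing. On a bounded set, the assumption of strong convexity outside a ball in [20] holds vacuously.

**Theorem 2.** *Let $\mathcal K$ be bounded and let the data be given by (3). If $\mathcal K$ is a polyhedron, there is $\eta_0>0$ such that for all $0<\eta\le\eta_0$, all $\beta>0$, and all initial points,*
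$$\limsup_{k\to\infty}\|\mathbf x_k^A-\mathbf x_k^M\|=c_{\mathcal K}\,\eta\qquad\text{almost surely.}$$
*If $\mathcal K$ is not a polyhedron, then for every $C>0$ the limit superior is almost surely at least $C\eta$, once $\eta$ is small enough.*

Theorem 2 is proved in Appendix E.

### 3.2 Auxiliary results on the set $\mathcal B$

The first lemma reduces the problem to the geometry of $\mathcal B$.

**Lemma 3.** *For every $\mathcal K$, we have $c_{\mathcal K}\ge1+\Lambda$, even if only continuous piecewise linear inputs are allowed. Equality holds for polyhedra.*

In the next three lemmas, $\mathcal A$ is any finite set of pairwise non-parallel unit vectors.

**Lemma 4.** $\Lambda\le\sqrt{r/\sigma}$.

**Lemma 5.** *There is a symmetric compact convex set $\mathcal M$ with $\mathcal B=\mathcal Z+\mathcal M$. Moreover, $\mathcal M=\{0\}$ if and only if $\pm\mathcal A$ is a root system.*

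The last lemma produces points of $\mathcal B$. A *flat* is the span of a subset of $\mathcal A$. For a flat $F$, let $Q_F$ be the orthogonal projection onto $F$, and let $\mathcal B_F=\mathcal B(\mathcal A\cap F)\subset F$.

**Lemma 6.**

(i) *If $a_1,\dots,a_k\in\mathcal A$ span $F$, and $u\in F$ satisfies $|a_i^\top u|\le1$ for all $i$, then $u\in\mathcal B_F$.*

(ii) *Let $F$ and $E=F\oplus\mathbb R\nu$ be flats, where $\nu\perp F$ is a unit vector. Let $G\subset E$ be a flat with $q=Q_G\nu\neq0$. For $u\in\mathcal B_F$, set $t=|q^\top u|/q^\top\nu$. Then $[-t\nu,t\nu]+\mathcal B_F\subset\mathcal B_E$.*

Lemmas 3–6 are proved in Appendices A–D, respectively.

**Proof of Theorem 1.** First let $\mathcal A$ be finite, and let $\mathbf g$ be a standard Gaussian vector in its span. Then
$$m\sqrt{2/\pi}=\mathbb E\|A\mathbf g\|_1\le\zeta\,\mathbb E\|\mathbf g\|\le\zeta\sqrt r .$$
For $u\in\mathcal Z$ and $u'\in\mathcal M$, both $u+u'$ and $u-u'$ lie in $\mathcal B$. The parallelogram law gives
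$$\Lambda^2\ge\zeta^2+\max_{u'\in\mathcal M}\|u'\|^2 .$$
Hence $\Lambda\ge\zeta$, with equality exactly when $\mathcal M=\{0\}$. Lemmas 3–5 now give the formula for $c_{\mathcal K}$, the bounds (2), and the statement about root systems.

If $\mathcal K$ is not a polyhedron, then $\mathcal A$ has subsets of every finite size $m$. So $\Lambda\ge\sqrt{2/\pi}\,m/\sqrt n$ for all $m$, and Lemma 3 gives $c_{\mathcal K}=\Lambda=\infty$.

For the last claim, take $r$ unit vectors with Gram matrix
$$\Gamma=(1+t)I-t\mathbf 1\mathbf 1^\top,\qquad t=\frac{1-\sigma}{r-1}.\tag{4}$$
Here $\mathbf 1$ is the all-ones vector. The matrix has eigenvalue $\sigma$ on $\mathbf 1$ and eigenvalue $(r-\sigma)/(r-1)$ on $\mathbf 1^\perp$, so $\det\Gamma=\Delta^2$. The point $u=A^\top\Gamma^{-1}\mathbf 1$ satisfies $Au=\mathbf 1$ and $\|u\|^2=r/\sigma$. It lies in $\mathcal B$ by Lemma 6(i). ∎

## 4 Quantitative bounds for specific polyhedra

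The results of this section are proved in Appendix D.

**Corollary 7.** *For $n\ge2$, the constant takes the following values.*

| $\mathcal K\subset\mathbb R^n$ | Bound (1) | $c_{\mathcal K}$ |
|---|---|---|
| Box | $\Theta(2^{n/2})$ | $1+\sqrt n$ |
| Regular simplex | $\Theta(2^{n})$ | $n+1$ |
| Monotone cone $x_1\le\dots\le x_n$ | $n^{(1/2+o(1))n}$ | $1+\sqrt{(n^3-n)/6}$ |
| $\ell_1$ ball | $n^{(1/2+o(1))n^2}$ | $n^{(1/2+o(1))n}$ |

*In addition:*

(a) *A convex polygon has $c_{\mathcal K}=1+1/\sin(\theta/2)$, where $\theta\in(0,\pi/2]$ is the smallest angle between two non-parallel edge lines.*

(b) *If all constraints have the form $\pm x_i\le b$ or $\pm x_i\pm x_j\le b$, with arbitrary right sides, then $c_{\mathcal K}\le1+n^{3/2}$.*

(c) *If every facet has an integer normal of length at most $H$, then $c_{\mathcal K}\le1+\sqrt{\mathrm e r}\,H^r$. For fixed $n$, the worst case is $\Theta(H^n)$.*

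In [20], the bound (1) is used only in the proof of Lemma 6 of that paper, where it appears as the factor $c_9+1$. That factor can be replaced by $c_{\mathcal K}$ throughout. For boxes, regular simplices, and the sets in (b), this turns an exponential geometric factor in the convergence theorem into a polynomial one.

The next two results show that no such improvement is possible in general. Gram–Schmidt gives $\Delta\ge(2\alpha)^{(r-1)/2}$, so Theorem 1 implies
$$c_{\mathcal K}\le1+\sqrt{\mathrm e r}\,(2\alpha)^{-(r-1)/2}.$$
This power of $\alpha$ is optimal.

**Proposition 8.** *For each $r\ge2$, there are $\kappa_r>0$ and polyhedra in $\mathbb R^r$, with $2r-2$ facets and arbitrarily small $\alpha$, such that $c_{\mathcal K}\ge\kappa_r\,\alpha^{-(r-1)/2}$.*

Good conditioning does not prevent exponential growth.

**Proposition 9.** *Let $0<\delta\le1/2$. Let $c(n,\delta)$ be the supremum of $c_{\mathcal K}$ over the sets $\{x:\|Ax\|_\infty\le1\}$, where $A$ is $n\times n$ with unit rows and $\|AA^\top-I\|\le\delta$. Then*
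$$2^{\delta^2n/32-2}\le c(n,\delta)-1\le\sqrt{\mathrm e n}\;\mathrm e^{\delta^2n/2}.$$

So the constant remains polynomial for all such distortions of the cube precisely when $\delta=O(\sqrt{\log n/n})$.

## 5 Limitations

Our lower bounds concern trajectories. They do not bound Wasserstein errors from below, and so they do not prevent an extension of the convergence theorem of [20] by a different method. Theorem 2 gives no estimate of the time needed to approach the limit superior.

The formula $c_{\mathcal K}=1+\Lambda$ is not a finite algorithm, and the two sides of (2) can be far apart for a given polyhedron. We treat only convex sets and normal reflection.

## 6 Conclusions and future work

The Skorokhod map of a convex set is Lipschitz exactly when the set is a polyhedron. Its constant is bounded below by the radius of the zonotope of normals and above in terms of their smallest determinant, and both bounds are attained. Questions that remain include the complexity of approximating $c_{\mathcal K}$, the optimal power of $\alpha$ for linearly independent normals, and an analogue of Lemma 5 for oblique reflection.

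## A Reduction to hyperplane projections

### A.1 The upper bound in Lemma 3

The following is a version of the invariant-set argument of [5].

**Lemma 10.** *Let $\mathcal K$ be a polyhedron, $x=\mathcal S(y)$, and $x'=\mathcal S(y')$. Suppose that $y_s-y_s'=\epsilon(\xi_s+u_0)$ on $[0,t]$, where $\epsilon>0$, $\|\xi_s\|\le1$, and $u_0$ is a fixed vector. Then the distance from*
$$u_s=(x_s-x'_s)/\epsilon-\xi_s=u_0+(\phi_s-\phi_s')/\epsilon$$
*to $\mathcal B$ is non-increasing on $[0,t]$.*

**Proof.** The function $g(u)=\frac12\operatorname{dist}(u,\mathcal B)^2$ is convex and $C^1$, with $\nabla g(u)=u-\Pi_{\mathcal B}u$. We claim that for $a\in\pm\mathcal A$,
$$a^\top u\ge-1\quad\Longrightarrow\quad a^\top\nabla g(u)\ge0.\tag{5}$$
If not, then $\bar u=\Pi_{\mathcal B}u$ satisfies $a^\top\bar u>-1$, and
$$\nabla g(u)^\top(T_{a,-1}\bar u-\bar u)=-(1+a^\top\bar u)\,a^\top\nabla g(u)>0 .$$
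Since $T_{a,-1}\bar u\in\mathcal B$, this contradicts the variational inequality for $\Pi_{\mathcal B}$.

If $a$ is the outward normal of a facet containing $x_s$, then $a^\top(x_s-x_s')\ge0$, so $a^\top u_s\ge-1$. These normals generate $N_{\mathcal K}(x_s)$, and so (5) gives $v_s^\top\nabla g(u_s)\ge0$. For a facet containing $x'_s$, we apply (5) to $-a$ and obtain $(v'_s)^\top\nabla g(u_s)\le0$.

The path $u$ has bounded variation, with $\epsilon\,du=-v\,d\mu+v'\,d\mu'$. At a jump, convexity gives $g(u_s)-g(u_{s-})\le\nabla g(u_s)^\top(u_s-u_{s-})$. The chain rule therefore yields, for $t_1\le t_2\le t$,
$$g(u_{t_2})-g(u_{t_1})\le\int_{(t_1,t_2]}\nabla g(u_s)^\top du_s\le0.\qquad∎$$

Take $u_0=0$ and any positive $\epsilon\ge\sup_{s\le t}\|y_s-y'_s\|$. Then $u_s\in\mathcal B$, so $\|x_s-x'_s\|\le\epsilon(\Lambda+1)$. This proves $c_{\mathcal K}\le1+\Lambda$ for polyhedra.

### A.2 The lower bound in Lemma 3

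Let $p$ be a smooth point with outward normal $a$. Then
$$W\subset\{w:a^\top w<0\}\text{ compact}\quad\Longrightarrow\quad p+\epsilon W\subset\mathcal K\text{ for all small }\epsilon>0.\tag{6}$$
Indeed, the convex cone $\bigcup_{\epsilon>0}(\mathcal K-p)/\epsilon$ has closure $\{w:a^\top w\le0\}$, so it contains the open half-space. To get (6), enclose $W$ in a polytope inside the open half-space and apply this to its vertices.

Fix $\vartheta>1$ and a sequence $u_0=0,u_1,\dots,u_N\neq0$ with
$$u_k=T_{a_k,b_k}u_{k-1}=u_{k-1}+\gamma_ka_k,\qquad a_k\in\mathcal A,\quad |b_k|\le1 .$$
Let $p_k$ be a smooth point with outward normal $a_k$. We prescribe $x,x',\phi,\phi'$, and then define $y=x-\phi$ and $y'=x'-\phi'$.

In phase $k$, the vector $u=(\phi-\phi')/\epsilon$ moves linearly from $u_{k-1}$ to $u_k$ as follows.

* If $\gamma_k\le0$, hold $x=p_k$ and $\phi'$ fixed, change $\phi$ by $\epsilon\gamma_ka_k$, and set $x'=p_k-\epsilon(u+\vartheta a_k)$. Throughout this phase, $a_k^\top u\ge b_k\ge-1$.
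* If $\gamma_k>0$, hold $x'=p_k$ and $\phi$ fixed, change $\phi'$ by $-\epsilon\gamma_ka_k$, and set $x=p_k+\epsilon(u-\vartheta a_k)$. Throughout this phase, $a_k^\top u\le b_k\le1$.

In both cases the reflection acts along $-a_k$ at $p_k$, and $y-y'=\pm\epsilon\vartheta a_k$. Since $\vartheta>1$, (6) shows that a single small $\epsilon$ keeps both paths in $\mathcal K$ during all $N$ phases.

Choose an interior point $x^\circ$. Start at $x=x'=x^\circ$ with $\phi=\phi'=0$, and finish at
$$x'=x^\circ,\qquad x=x^\circ+\epsilon\big(u_N+\vartheta u_N/\|u_N\|\big),$$
decreasing $\epsilon$ if necessary. Connect the start, the successive phases, and the finish by moving $x$ and $x'$ linearly while $\phi$ and $\phi'$ stay fixed. By convexity, both paths remain in $\mathcal K$ and $\|y-y'\|\le\epsilon\vartheta$ throughout.

Hence $c_{\mathcal K}\ge1+\|u_N\|/\vartheta$. Letting $\vartheta\downarrow1$ and taking the supremum over $u_N\in\mathcal R$ completes the proof of Lemma 3. ∎

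## B The determinant bound

**Proof of Lemma 4.** We use a Lyapunov function of the type in [5, 8, 20], but we keep each individual angle instead of the worst one.

Let $\mathcal I$ range over ordered, linearly independent lists of elements of $\mathcal A$. Set $\lambda_\emptyset=0$. When $d=\|P_{\mathcal I}a\|>0$, set
$$\lambda_{(\mathcal I,a)}^2=\lambda_{\mathcal I}^2+\Big(\frac{1+\lambda_{\mathcal I}\sqrt{1-d^2}}{d}\Big)^2.\tag{7}$$
Define
$$V(u)=\max_{\mathcal I}\big(\|P_{\mathcal I}u\|^2+\lambda_{\mathcal I}^2\big)\ \ge\ \|u\|^2 .$$

Suppose that $a\in\mathcal A$ and $|a^\top u|\le1$, and let $\mathcal I$ be a longest maximizer at $u$. We claim that $P_{\mathcal I}a=0$. Comparison with the empty list gives $\|u-P_{\mathcal I}u\|\le\lambda_{\mathcal I}$. If $d=\|P_{\mathcal I}a\|>0$, put $\nu=P_{\mathcal I}a/d$. Then
$$d\,|\nu^\top u|=\big|a^\top u-(a-P_{\mathcal I}a)^\top(u-P_{\mathcal I}u)\big|\le1+\lambda_{\mathcal I}\sqrt{1-d^2}.$$
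Since $\|P_{(\mathcal I,a)}u\|^2=\|P_{\mathcal I}u\|^2-(\nu^\top u)^2$, equation (7) shows that the longer list $(\mathcal I,a)$ is also a maximizer. This contradiction proves the claim.

Now let $u$ be arbitrary, and apply the claim at $u^+=T_{a,b}u$, where $|b|\le1$. The resulting list has $P_{\mathcal I}u^+=P_{\mathcal I}u$, so $V(u^+)\le V(u)$. It follows that
$$\Lambda^2\le V(0)=\max_{\mathcal I}\lambda_{\mathcal I}^2 .$$

This maximum is attained at a list of length $r$. The case $r=1$ is immediate, so let $r\ge2$. Write $d_1=1,d_2,\dots,d_r$ and $\lambda_1,\dots,\lambda_r$ for the successive values along the list. Then $\prod_kd_k\ge\Delta$. Also $\lambda_r^2\ge r$, because each step of (7) adds at least one.

In $\mathbb R^r$, set $\hat a_1=\hat u_1=e_1$ and
$$\hat a_k=d_ke_k-\sqrt{1-d_k^2}\;\frac{\hat u_{k-1}}{\lambda_{k-1}},\qquad \hat u_k=\hat u_{k-1}+\frac{1+\lambda_{k-1}\sqrt{1-d_k^2}}{d_k}\,e_k .$$
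Induction gives $\|\hat u_k\|=\lambda_k$, $\|\hat a_k\|=1$, and $\hat a_k^\top\hat u_r=\hat a_k^\top\hat u_k=1$.

The matrix $\hat A$ with rows $\hat a_k^\top$ is triangular with diagonal entries $d_k$. So $S=\hat A^\top\hat A$ has trace $r$ and determinant at least $\Delta^2$. In an orthonormal basis beginning with $\hat u_r/\lambda_r$, its first diagonal entry is $s=r/\lambda_r^2\le1$. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$\Delta^2\le\det S\le s\Big(\frac{r-s}{r-1}\Big)^{r-1}=\psi_r(s).$$
Thus $s\ge\sigma$, which means $\lambda_r^2\le r/\sigma$. ∎

## C The zonotope summand

**Proof of Lemma 5.** By Lemma 4, $\mathcal B$ is compact. Let $h(w)=\max_{u\in\mathcal B}w^\top u$ be its support function. Since $w^\top T_{a,b}u=(P_aw)^\top u+b\,a^\top w$, invariance of $\mathcal B$ is equivalent to
$$h(w)\ge h(P_aw)+|a^\top w|\qquad\text{for all }w\in\mathbb R^n,\ a\in\mathcal A.\tag{8}$$
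The support function of $\mathcal Z$ is $\|Aw\|_1$. We show that $\chi(w)=h(w)-\|Aw\|_1$ is convex.

Consider a line, with direction $v$, that crosses the hyperplanes $a^\perp$ transversally and one at a time. Such lines are dense, because the normals are pairwise non-parallel. Between crossings, $\|Aw\|_1$ is affine, so $\chi$ is convex there.

At a crossing point $p\in a^\perp$, (8) and the convexity of $h$ give, for $t>0$,
$$\begin{aligned}
h(p+tv)+h(p-tv)&\ge h(p+tP_av)+h(p-tP_av)+2t|a^\top v|\\
&\ge2h(p)+2t|a^\top v|.
\end{aligned}$$
For small $t$, the corresponding second difference of $\|Aw\|_1$ equals $2t|a^\top v|$. Hence the right derivative of $\chi$ along the line is at least its left derivative at $p$. So $\chi$ is convex on the whole line, and by continuity it is convex on $\mathbb R^n$.

Since $\chi$ is also even and positively homogeneous, it is the support function of a symmetric compact convex set $\mathcal M$. This gives $\mathcal B=\mathcal Z+\mathcal M$.

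By minimality of $\mathcal B$, we have $\mathcal M=\{0\}$ exactly when $\|Aw\|_1$ satisfies (8). With $g_a(w)=\sum_{a'\in\mathcal A\setminus\{a\}}|w^\top a'|$, this condition reads
$$g_a(w)\ge g_a(P_aw)\qquad\text{for all }w\in\mathbb R^n,\ a\in\mathcal A.\tag{9}$$

If $\pm\mathcal A$ is a root system, then $g_a$ is convex and invariant under reflection in $a^\perp$. The point $P_aw$ is the midpoint of $w$ and its reflection, so (9) holds.

Conversely, assume (9). The vertices of $\mathcal Z$ are the gradients of $\|Aw\|_1$ on the chambers cut out by the hyperplanes. Take two chambers that share a wall in $a^\perp$, and a point $p$ of the wall that lies on no other hyperplane. The two vertices are $\nabla g_a(p)\pm a$. By (9), $p$ minimizes $g_a$ on $p+\mathbb Ra$, so $a^\top\nabla g_a(p)=0$ and the two vertices have equal norm. Any two chambers are joined by a sequence of wall crossings, so all vertices of $\mathcal Z$ lie on one sphere.

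We finish as in [19]. Let $E$ be the plane spanned by two distinct elements $a,a'\in\mathcal A$. Choose $w\in E^\perp$ that is orthogonal to no element of $\mathcal A\setminus E$. The face of $\mathcal Z$ on which $w^\top u$ is largest is a translate of the polygon $\sum_{a''\in\mathcal A\cap E}[-a'',a'']$. This convex polygon is inscribed in a circle and all its sides have length $2$, so it is regular. The lines spanned by the elements of $\mathcal A\cap E$ are therefore equally spaced in $E$. It follows that $(I-2aa^\top)a'\in\pm\mathcal A$. ∎

## D Computations for specific polyhedra

**Proof of Lemma 6.** Suppose that $a_1,\dots,a_k\in\mathcal A$ span $F$. The product $D=P_{a_1}\cdots P_{a_k}$ preserves $F$ and fixes $F^\perp$ pointwise. It has norm less than one on $F$, since it preserves the length of a vector only if every factor fixes that vector. Thus
$$D^j\to I-Q_F\qquad\text{as }j\to\infty.\tag{10}$$

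For (i), the composition of the maps $T_{a_i,\,a_i^\top u}$ is a strict contraction of $F$ with fixed point $u$. Its iterates from $0$ converge to $u$.

For (ii), we first note that for any flats $F'\subset E$,
$$w\in\mathcal B_E,\ \ u'\in\mathcal B_{F'}\quad\Longrightarrow\quad (I-Q_{F'})w+u'\in\mathcal B_E.\tag{11}$$
Indeed, $(I-Q_{F'})w\in\mathcal B_E$ by (10), and the maps $T_{a,b}$ with $a\in F'$ commute with translation by this vector. Taking closed convex hulls gives (11).

Suppose that $u+s\nu\in\mathcal B_E$, which is true for $s=0$. Apply (11) with $(F',u')=(G,0)$ and then with $(F',u')=(F,u)$. The result is $u+s'\nu\in\mathcal B_E$, where
$$s'=(1-q^\top\nu)\,s-q^\top u .$$
Since $q^\top\nu=\|q\|^2\in(0,1]$, repeating this step leads in the limit to $s=-q^\top u/q^\top\nu$. Now (11) with $(F,0)$, symmetry, and convexity give $[-t\nu,t\nu]\subset\mathcal B_E$. A final application of (11) adds any element of $\mathcal B_F$. ∎

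**Proof of Corollary 7.** The normals of a box form a root system with $\zeta=\sqrt n$.

Any $n$ normals of the regular simplex have the Gram matrix (4) with $t=\sigma=1/n$. So Lemma 4 and Lemma 6(i) give $\Lambda=n$.

For (a), $\Delta=\sin\theta$ and $\sigma=1-\cos\theta$. Up to signs, a minimizing pair of normals has the Gram matrix (4). So $\Lambda=\sqrt{2/\sigma}=1/\sin(\theta/2)$.

The normals of the monotone cone lie in the root system $\{(e_i-e_j)/\sqrt2: i\ne j\}$. The vertices of its zonotope are the permutations of the vector $\rho$ with entries $\rho_i=(n+1-2i)/\sqrt2$. Hence $\Lambda\le\|\rho\|=\sqrt{(n^3-n)/6}$. The vector $\rho$ lies in the span of the normals $(e_i-e_{i+1})/\sqrt2$ and has inner product $1$ with each of them. Lemma 6(i) gives equality.

For (b), the $n^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, together with their negatives, form a root system. Their matrix satisfies $A^\top A=nI$. So $\|Aw\|_1\le n\|Aw\|=n^{3/2}\|w\|$, and the claim follows from the monotonicity of $\Lambda$.

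For (c), independent integer vectors have Gram determinant at least $1$, so $\Delta\ge H^{-r}$. Primitive vectors have positive density in $\mathbb Z^n$. Using all those of length at most $H$ gives $m=\Theta(H^n)$, and the lower bound in (2) applies.

The facets of the $\ell_1$ ball have all sign vectors as normals. The upper bound is (c) with $H=\sqrt n$. For the lower bound, we use the theorem of Alon and Vũ [2]: the largest absolute entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ can be as large as $k^{(1/2+o(1))k}$.

Take such a matrix $J$ of order $n-1$, with rows $J_i$ and with a large entry in column $j$ of $J^{-1}$. The sign vectors $\mathbf 1$ and $\mathbf 1-2(0,J_i)^\top$ form a basis of $\mathbb R^n$. Put $\bar u=\frac12J^{-1}e_j$ and $u=(-\mathbf 1^\top\bar u,\ \bar u)$. Then $u$ has inner product $-1$ with one of these sign vectors and $0$ with the others. Lemma 6(i) gives $\Lambda\ge\|u\|\ge n^{(1/2+o(1))n}$.

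The middle column of the table uses $\alpha=1/2$, $\alpha=(n+1)/(4n)$, $\alpha=(1+o(1))/n$, and $\alpha=n^{-(1+o(1))n}$, respectively. The first three are direct calculations. The last follows from $n^{-n/2}\le\Delta\le\sqrt{2\alpha}\le1/\|u\|$. ∎

**Proof of Proposition 8.** For $0<\tau\le1$, define $M$ by $Me_1=e_1$ and $Me_k=\tau(e_1+e_k)$ for $k\ge2$. Let $\mathcal A$ consist of the normalized images under $M$ of the $2r-2$ vectors
$$e_1,\qquad e_1+e_k\quad(2\le k\le r),\qquad e_1+e_{k-1}+e_k\quad(3\le k\le r).$$
This list does not depend on $\tau$. Applying $M$ decreases the distance from a normalized vector to a subspace by a factor of at most $\|M\|\|M^{-1}\|=O_r(1/\tau)$. So $\alpha\ge\kappa_r'\tau^2$ for some $\kappa'_r>0$. The first two normals show that $\alpha\le\tau^2/2$.

Each $F_k=\operatorname{span}(e_1,\dots,e_k)$ is a flat. Lemma 6(i) gives $t_2e_2\in\mathcal B_{F_2}$ with $t_2=1/\tau$.

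Suppose that $t_{k-1}e_{k-1}\in\mathcal B_{F_{k-1}}$, where $k\ge3$. The flat $G$ spanned by $M(e_1+e_k)$ and $M(e_1+e_{k-1}+e_k)$ has the orthogonal basis
$$e_1+e_{k-1},\qquad \frac{1+\tau}2(e_1-e_{k-1})+\tau e_k .$$
The first vector is orthogonal to $e_k$, so $Q_Ge_k$ is a positive multiple of the second. Lemma 6(ii) gives $t_ke_k\in\mathcal B_{F_k}$ with
$$t_k=\frac{1+\tau}{2\tau}\,t_{k-1}.$$
Therefore $\Lambda\ge t_r\ge(2\tau)^{-(r-1)}\ge\kappa_r\,\alpha^{-(r-1)/2}$. ∎

**Proof of Proposition 9.** Write the eigenvalues of $AA^\top$ as $1+s_i$, so that $\sum_is_i=0$ and $|s_i|\le\delta$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we have $\Delta^2\ge \mathrm e^{-\delta^2n}$. The upper bound follows from (2).

For the lower bound, put $\gamma=\delta/2$. Choose a power of two $k$ with $4/\gamma^2\le k<8/\gamma^2$, and set $N=\lfloor n/k\rfloor$. If $N=0$, the claim follows from $\Lambda\ge1$.

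Otherwise, let $U$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, such as a normalized Sylvester–Hadamard matrix. Label the first $Nk$ basis vectors $e_{j,i}$, with $j\le N$ and $i\le k$, in lexicographic order. Take the normals
$$a_{1,i}=e_{1,i},\qquad a_{j,i}=\sqrt{1-\gamma^2}\,e_{j,i}+\gamma\sum_{l}U_{il}\,e_{j-1,l}\quad(j\ge2),$$
together with the remaining standard basis vectors. Their Gram matrix is block tridiagonal, with identity diagonal blocks and off-diagonal blocks of norm at most $\gamma$. So $\|AA^\top-I\|\le2\gamma=\delta$.

Every initial segment of the basis spans a flat $F$. We show by induction that $\mathcal B_F$ contains the box whose $(j,i)$ coordinate ranges over $[-2^{j-1},2^{j-1}]$. Within the first block this follows from Lemma 6(i).

For $j\ge2$, let $F$ be spanned by the basis vectors preceding $\nu=e_{j,i}$. The box in $F$ contains $u=2^{j-2}\sum_l\operatorname{sign}(U_{il})\,e_{j-1,l}$. Lemma 6(ii) with $G=\mathbb Ra_{j,i}$ extends the box in the direction $\nu$ by
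$$t=\frac{\gamma\sqrt k\;2^{j-2}}{\sqrt{1-\gamma^2}}\ge2^{j-1}.$$
This completes the induction. Hence $\Lambda\ge2^{N-1}\ge2^{n/k-2}\ge2^{\delta^2n/32-2}$. ∎

## E Almost sure attainment by the algorithm

**Proof of Theorem 2.** Under (3), $\bar f=0$, and $(\mathbf x^A_k,\mathbf x^M_k,\boldsymbol\xi_k)$ is a Markov chain on a compact state space. From a state $(x,x',\xi)$, it moves to
$$\big(\Pi_{\mathcal K}(x+\eta(\xi^+-\xi)+g),\ \Pi_{\mathcal K}(x'+g),\ \xi^+\big).$$
The innovation $(\xi^+,g)$ has full support in the product of the closed unit ball and $\mathbb R^n$. To each state we associate the vector $u=(x-x')/\eta-\xi$.

*Recurrence.* Let $X$ be a compact set of states and $O$ a relatively open set. Suppose that from each state in $X$, some finite sequence of innovation values leads into $O$. The update is continuous, so the same holds for nearby states and nearby innovations. By compactness, the probability of entering $O$ within a fixed number of steps is bounded below on $X$. By the conditional Borel–Cantelli lemma, almost every trajectory that visits $X$ infinitely often also visits $O$ infinitely often.

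*Steering.* Let $p$ be a smooth point with outward normal $a$, and let $u^+=T_{a,b}u=u+\gamma a$.

* If $\gamma\le0$, choose $\xi^+=a$ and $x'+g=p+\eta w$, where $w=-(u^++a)$. The argument of the first projection is then $p-\eta\gamma a$, which projects to $p$.
* If $\gamma>0$, choose $\xi^+=-a$ and $x'+g=p+\eta\gamma a$, which projects to $p$. The argument of the first projection is then $p+\eta w$, where $w=u^+-a$.

In both cases the new value of $u$ is $u^+$, provided that $p+\eta w\in\mathcal K$. Moreover,
$$a^\top w\le|b|-1,\qquad\|w\|\le\|u^+\|+1.\tag{12}$$
We can also choose $x'+g$ to be an interior point $x^\circ$ and choose $\xi^+$ freely. This leaves $u$ unchanged, provided that $x^\circ+\eta(u+\xi^+)\in\mathcal K$.

Since $\mathcal K$ is bounded, a finite subset of $\mathcal A$ spans $\mathbb R^n$. By (10), cycling through this subset with $b=0$ brings $u$ arbitrarily close to $0$ without increasing its norm. The maps $T_{a,b}$ are non-expansive, so we can then bring $u$ arbitrarily close to any given point of $\mathcal R$. It remains to check the two provisos.

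*Polyhedral sets.* The free trajectories of the two processes differ by $\eta(\boldsymbol\xi_k-\boldsymbol\xi_0)$. By Lemma 10, $\operatorname{dist}(\mathbf u_k,\mathcal B)$ is non-increasing and starts at a value of at most $1$. So the chain stays in the compact set $X=\{\operatorname{dist}(u,\mathcal B)\le1\}$.

The maps $T_{a,b}$ also preserve this condition, so steering from $X$ involves only vectors with $\|w\|\le\Lambda+2$ and $a^\top w\le0$. Fix a smooth point on each facet. Near each of these points, $\mathcal K$ coincides with a half-space. Hence both provisos hold for all $\eta$ below a threshold $\eta_0$ that depends only on $\mathcal K$.

Therefore, for each non-zero $u^*\in\mathcal R$, the pair $(\mathbf u_k,\boldsymbol\xi_k)$ almost surely has $(u^*,u^*/\|u^*\|)$ as an accumulation point. Taking a sequence of such points with norms tending to $\Lambda$ gives
$$\limsup_{k\to\infty}\|\mathbf x_k^A-\mathbf x_k^M\|/\eta=\limsup_{k\to\infty}\|\mathbf u_k+\boldsymbol\xi_k\|\ge\Lambda+1 .$$
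The monotone sequence $\operatorname{dist}(\mathbf u_k,\mathcal B)$ has $0$ as an accumulation point, so it tends to $0$. This gives the reverse inequality.

*Non-polyhedral sets.* By Theorem 1, $\mathcal R$ is unbounded. Halving all the offsets $b$ halves the endpoint of a sequence of maps started at $0$. So there is a point $u^*$ with $\|u^*\|>C+2$ that is reached in some number $N$ of steps with $|b|\le1/2$.

Let $X=\{\|x-x'\|\le C\eta\}$, on which $\|u\|\le C+1$. Steering from $X$ to distance less than $1$ from $u^*$ uses a fixed finite set of normals. By (12), it involves only vectors with $a^\top w\le-1/2$ and $\|w\|\le C+N+2$. By (6), every step is feasible once $\eta$ is small enough.

The final state has $\|x-x'\|\ge\eta(\|u\|-1)>C\eta$, so it lies in the open complement of $X$. By the recurrence statement, the chain is almost surely outside $X$ infinitely often. ∎
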